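# Sign-Perturbed Sums for High-Order ARX Systems: Consistency and Breakdown at the Critical Order $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-Perturbed Sums (SPS) attains exact coverage for ARX systems by simulating new regressors for every candidate model. Its confidence regions are known to shrink to the true parameter when the model order is fixed. We ask how fast the order may grow with the number $n$ of data points. For a system in steady state under a white Gaussian input, and for order $n^\gamma$, the critical exponent is $\gamma=2/3$. Below it, the SPS region is asymptotically the classical least-squares ellipsoid. Above it, the region comes arbitrarily close, uniformly in frequency, to every stable model in the interior of the prior set, although its coverage is still exact and least squares is still consistent. We also show that adding $I/n$ to the normalising matrices preserves exact coverage and restores consistency for every $\gamma<1$.

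## 1 Introduction

Fitting an autoregressive exogenous (ARX) model of high order is a standard first step in identifying a linear system of unknown structure. The order is then allowed to increase with the sample size, and the least-squares estimate (LSE) has long been studied in this regime [2, 11]. With many parameters, asymptotic confidence statements become harder to trust, so methods with finite-sample guarantees are particularly attractive.

*Sign-Perturbed Sums* (SPS) [5, 6] is such a method. It gives exact coverage when the noise is symmetric. For regressors independent of the noise, as in finite impulse response (FIR) systems, its consistency and asymptotic shape were established in [19]. Finite-sample bounds on its diameter were obtained in [15], and a version for ridge regression was analysed in [16]. Less is known for systems with poles. An instrumental-variable version was developed in [18], and [9] showed that SPS regions for output-error models can be disconnected.

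The closest work to ours is that of Carè, Weyer, Csáji and Campi [4]. Their ARX algorithm regenerates the output, for each candidate, from sign-perturbed prediction errors. They prove exact coverage for all orders and sample sizes. For *fixed* orders, they also prove strong consistency and an asymptotic inclusion in the classical ellipsoid. These two results rest on the sample covariance matrices of the regenerated regressors being positive definite, uniformly over the candidates.

This paper asks how many lags regeneration can support. For order $n^\gamma$, we prove three results.

* If $\gamma<2/3$, the SPS region lies between a marginally deflated and a marginally inflated least-squares ellipsoid.
* If $\gamma>2/3$, any stable model can be given the best possible SPS rank by a vanishing change in its input coefficients. The region therefore does not shrink, at any confidence level.
* A small change in the normalisation removes this breakdown for all $\gamma<1$.

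To our knowledge, SPS with regenerated regressors has not previously been studied for growing orders. Our assumptions on the input and noise are stronger than those of [4], so the results do not contain its fixed-order theorems.

The breakdown uses the classical fact that a signal with a spectral gap is predictable with exponentially small error [13]. The way we create the gap with a uniformly small filter is inspired by Kashin's almost Euclidean subspaces [8].

*Structure of the paper*

Sections 2 and 3 describe the setting and the algorithm. Section 4 states the results, Section 5 applies them to an example, and Section 6 lists open problems. Appendix A contains the proofs, and Appendix B states the standard inequalities that they use.

## 2 Problem Setting

### 2.1 Data generating system and problem formulation

We write $z$ for the delay operator. For $\theta=[a_1,\dots,a_k,b_1,\dots,b_k]^{\mathrm T}\in\mathbb R^d$, where $d=2k$, let

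$$A(z;\theta)=1+a_1z+\dots+a_kz^k,\qquad B(z;\theta)=b_1z+\dots+b_kz^k .$$

The data satisfy $A(z;\theta^*)Y_t=B(z;\theta^*)U_t+N_t$. Equivalently,

$$Y_t=\varphi_t^{\mathrm T}\theta^*+N_t,\qquad \varphi_t=[-Y_{t-1},\dots,-Y_{t-k},U_{t-1},\dots,U_{t-k}]^{\mathrm T},$$

and $(\varphi_t,Y_t)$ is observed for $t=1,\dots,n$. For a constant $K>1$, the prior set is

$$\Theta_c=\{\theta:\ K^{-1}\le|A(z;\theta)|\le K\ \text{ and }\ |B(z;\theta)|\le K\ \text{ for all complex }|z|\le1\}.$$

For each order this set is compact and uniformly stable, as required in [4]. What we keep fixed as the order grows is the gain bound $K$.

**Assumption 1 (growing order).** $k=\lfloor n^\gamma\rfloor$ for some $\gamma\in(0,1)$. The parameter $\theta^*\in\Theta_c$ is deterministic and may depend on $n$.

**Assumption 2 (steady-state experiment).** $\{U_t\}_{t\in\mathbb Z}$ and $\{N_t\}_{t\in\mathbb Z}$ are independent i.i.d. sequences. The input is standard Gaussian. The noise is symmetric and sub-Gaussian, with variance $\sigma^2>0$. The output is the stationary solution of the system equation.

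Assumption 1 includes a fixed low-order system whose parameter is padded with zeros.

**Aim:** Find the values of $\gamma$ for which the SPS region shrinks to $\theta^*$.

### 2.2 Least-squares estimate

Let $\hat\theta_n$ minimise $\sum_{t=1}^n(Y_t-\varphi_t^{\mathrm T}\theta)^2$ over $\mathbb R^d$, and let $\mathrm{RSS}_0$ be the minimum. Put $R_n=\frac1n\sum_{t=1}^n\varphi_t\varphi_t^{\mathrm T}$ and

$$\widetilde\Theta_n(\mu)=\Big\{\theta\in\Theta_c:\ (\theta-\hat\theta_n)^{\mathrm T}R_n(\theta-\hat\theta_n)\le\mu\,\frac{\sigma^2d}{n}\Big\}.$$

Every fixed quantile of $\chi^2_d$ is $d(1+o(1))$, so the classical ellipsoid corresponds to $\mu\to1$. By (5) below, its semi-axes are of order $\sqrt{d/n}$, and the LSE is consistent for every $\gamma<1$.

## 3 Construction of the Confidence Region

### 3.1 SPS for ARX systems

We recall the algorithm of [4]. Fix integers $m>q>0$, and draw independent random signs $\alpha_{i,t}$ for $1\le i<m$ and $1\le t\le n$, independently of the data. Given $\theta$, compute $\hat N_t(\theta)=Y_t-\varphi_t^{\mathrm T}\theta$ and solve

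$$A(z;\theta)\bar Y_{i,t}(\theta)=B(z;\theta)U_t+\alpha_{i,t}\hat N_t(\theta),\qquad t=1,\dots,n,$$

with $\bar Y_{i,t}(\theta)=Y_t$ for $t\le0$. Let $\bar\varphi_{i,t}(\theta)$ and $R_{i,n}(\theta)$ be $\varphi_t$ and $R_n$ with $\bar Y_i(\theta)$ in place of $Y$. Define

$$S_0(\theta)=R_n^{-\frac12}\frac1n\sum_{t=1}^n\varphi_t\hat N_t(\theta),\qquad S_i(\theta)=R_{i,n}^{-\frac12}(\theta)\frac1n\sum_{t=1}^n\alpha_{i,t}\bar\varphi_{i,t}(\theta)\hat N_t(\theta),\tag{1}$$

using pseudoinverses when necessary. Let $\mathcal R(\theta)$ be the rank of $\|S_0(\theta)\|$ among the $m$ norms in increasing order, with ties broken at random. The region is

$$\widehat\Theta_n=\{\theta\in\Theta_c:\ \mathcal R(\theta)\le m-q\}.$$

Conditioning on the input and on the noise up to time zero, [4, Theorem 1] gives $\mathbb P\{\theta^*\in\widehat\Theta_n\}=1-q/m$.

### 3.2 Main idea behind the critical order

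Let $\mathrm{RSS}_i(\theta)$ be the minimum of $\sum_{t=1}^n(\bar Y_{i,t}(\theta)-\bar\varphi_{i,t}(\theta)^{\mathrm T}\theta')^2$ over all $\theta'\in\mathbb R^d$. The quantity $n\|S_i(\theta)\|^2$ is the squared norm of the projection of the signed prediction errors on the corresponding regressors. Hence

$$n\|S_i(\theta)\|^2=\sum_{t=1}^n\hat N_t(\theta)^2-\mathrm{RSS}_i(\theta),\qquad i=0,\dots,m-1.\tag{2}$$

A candidate therefore has rank one if each of its regenerated records can be fitted better than the observed record.

The following count is only a guide to the proofs. Moving $\theta$ a distance $\rho$ from $\theta^*$ increases the mean-square prediction error by about $\rho^2$. It also allows about $k\rho^2$ linear constraints to be imposed on the regenerated records. These suffice to empty a frequency band of width $\ell\approx k\rho^2/n$. A predictor of order $k$ can exploit such a gap to reduce its error by a factor $\exp(-ck\ell^2)$. The gain $k^3\rho^4/n^2$ can exceed the cost $\rho^2$ at small $\rho$ precisely when $k^3\gg n^2$.

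## 4 Asymptotic Results

Assumptions 1 and 2 hold throughout, and $m$ and $q$ are fixed. For a function on the unit circle, $\|\cdot\|_r$ denotes the $L^r$ norm with respect to normalised arc length.

### 4.1 Strong consistency and asymptotic shape

**Theorem 1 (Below the Critical Order).** *If $\gamma<2/3$, there are $c,C>0$ such that, with probability one, for all sufficiently large $n$,*

$$\widetilde\Theta_n(1-n^{-c})\subseteq\widehat\Theta_n\subseteq\widetilde\Theta_n(1+n^{-c})\subseteq\Big\{\theta:\ \|\theta-\theta^*\|\le C\sqrt{d/n}\Big\}.$$

The comparison with the ellipsoid is two-sided, and it does not require $m\to\infty$.

### 4.2 Breakdown

**Theorem 2 (Above the Critical Order).** *Let $\gamma>2/3$ and $\kappa=(3\gamma-2)/10$. Let $\theta_n^\circ\in\Theta_c$ be any deterministic sequence. With probability one, for all sufficiently large $n$, there is $\theta_n\in\mathbb R^d$ such that*

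$$A(\cdot;\theta_n)=A(\cdot;\theta_n^\circ),\qquad \|B(\cdot;\theta_n)-B(\cdot;\theta_n^\circ)\|_\infty\le n^{-\kappa},\qquad \mathcal R(\theta_n)=1 .$$

*Consequently, with probability one, every finite-order model that satisfies the inequalities defining $\Theta_c$ strictly is a limit, uniformly in frequency, of models in $\widehat\Theta_n$.*

No outer approximation of the SPS region can then be consistent. The spurious models are nevertheless invisible to a test of any candidate chosen in advance.

**Proposition 1 (Prescribed Candidates).** *Let $\gamma<1$ and $\epsilon>0$. If $\theta_n^\circ\in\Theta_c$ is deterministic and $\|\theta_n^\circ-\theta^*\|\ge n^\epsilon\sqrt{d/n}$, then, with probability one, $\theta_n^\circ\notin\widehat\Theta_n$ for all sufficiently large $n$.*

### 4.3 Regularised normalisation

Let $\widehat\Theta_n^{\rm reg}$ be the region obtained by replacing $R_n$ and $R_{i,n}(\theta)$ in (1) by $R_n+I/n$ and $R_{i,n}(\theta)+I/n$. Regularising a covariance matrix is a familiar device in high-order identification [11]. In contrast with ridge regression SPS [16], the reference sum here still vanishes at the ordinary LSE.

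**Theorem 3 (Regularised SPS).** *For every $n$, $\mathbb P\{\theta^*\in\widehat\Theta_n^{\rm reg}\}=1-q/m$. For every $\gamma<1$ and $\epsilon>0$, with probability one, for all sufficiently large $n$,*

$$\widehat\Theta_n^{\rm reg}\subseteq\Big\{\theta:\ \|\theta-\theta^*\|\le n^\epsilon\sqrt{d/n}\Big\}.$$

### 4.4 Comment on the proofs

The proof of Theorem 1 does not bound $R_{i,n}(\theta)$ away from singularity on all of $\Theta_c$. Instead, it limits how singular this matrix can be. Up to factors $n^\epsilon$, the negative logarithm of its smallest eigenvalue is at most $1+k^2\rho^2/n$ at distance $\rho$ from $\theta^*$. A self-normalised martingale inequality depends only on this logarithm. It yields the bound $k+k^3\rho^2/n$ for $n\|S_i(\theta)\|^2$, which is to be compared with $n\rho^2$ for the reference sum. Theorem 2 is proved by constructing the spectral gap of Section 3.2.

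## 5 Example

Take $Y_t=0.7Y_{t-1}+U_{t-1}+N_t$ with standard Gaussian input and noise, and let $K=4$. With $k=\lfloor n^{0.6}\rfloor$, the SPS region has radius $O(n^{-0.2})$.

With $k=\lfloor n^{0.7}\rfloor$, the error of the LSE is at most $n^{-0.15+o(1)}$. Yet the SPS region contains models converging to $Y_t=0.7Y_{t-1}-U_{t-1}+N_t$, so it does not determine even the sign of the static gain. The regularised region has radius at most $n^{-0.15+o(1)}$.

These statements are asymptotic and concern exact arithmetic. We make no claim about the sample size at which the breakdown becomes numerically visible.

## 6 Concluding Remarks and Open Problems

Regeneration makes SPS exact for ARX systems, but it also lets each candidate influence the matrices by which its perturbed sums are normalised. This has no first-order effect below order $n^{2/3}$, and it destroys consistency above that order. The mechanism is absent for FIR systems, where all the sums share one matrix.

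We have not treated $\gamma=2/3$, coloured inputs, or values of $m$ and $q$ that grow with $n$. The proof of Theorem 2 also uses the input samples preceding time 1. Whether its conclusion holds for a system started from rest, or for a pure autoregression, remains open.

## A Proofs

### A.1 Conventions

Constants $c,C>0$ may depend on $K,\gamma,m$ and the noise law, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X\lesssim X'$ if $X\le n^\epsilon X'$ w.o.p. for every $\epsilon>0$, simultaneously for all values of the free parameters. We prove the asymptotic assertions w.o.p., and the Borel–Cantelli lemma gives their almost sure versions.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $\|x\|_{\mathcal I}$ the Euclidean norm of a sequence restricted to $\mathcal I$. We put $\hat x(\omega)=\sum_tx_te^{\iota\omega t}$. Three elementary facts will be used.

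* A stable causal filter $f$ acts on $\mathbb R^n$ as a triangular Toeplitz matrix $T_f$, with $\|T_f\|\le\|f\|_\infty$ and $T_{fg}=T_fT_g$.
* Restricting $x$ to $[1,n]$ multiplies $\|\hat x\|_1$ and $\|\hat x\|_\infty$ by at most $C\log n$, the $L^1$ norm of a Dirichlet kernel.
* By Bernstein's inequality, a trigonometric polynomial of degree $O(n)$ is bounded by twice its maximum on a grid of $O(n)$ frequencies.

Except in A.4, we fix $i$ and omit it from the signs and trajectories. Set $\alpha_t=1$ outside $[1,n]$ and $w_t=\alpha_t\hat N_t(\theta)$. Writing $A,B$ for the polynomials of $\theta\in\Theta_c$, we have $\bar Y=A^{-1}(BU+w)$. Let $\Phi$ and $\bar\Phi=\bar\Phi(\theta)$ have rows $\varphi_t^{\mathrm T}$ and $\bar\varphi_t(\theta)^{\mathrm T}$, $1\le t\le n$.

Put $\tilde\theta=\theta^*-\theta$ and $\rho=\|\tilde\theta\|$. Parseval's identity gives $\rho\le C$. On $[1,n]$,

$$w=\alpha N+\Delta,\qquad \Delta_t=\alpha_t\varphi_t^{\mathrm T}\tilde\theta ,$$

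where products of sequences are entrywise. Subtracting two regeneration equations gives

$$A\big(\bar Y_t(\theta)-\bar Y_t(\theta')\big)=\big(\alpha_t\varphi_t-\bar\varphi_t(\theta')\big)^{\mathrm T}(\theta'-\theta).\tag{3}$$

Finally, we identify $\eta\in\mathbb R^d$ with the polynomials $F,G$, of degree at most $k$ and without constant term, for which

$$\bar\varphi_t^{\mathrm T}\eta=F\bar Y_t+GU_t,\qquad \|\eta\|^2=\|F\|_2^2+\|G\|_2^2.\tag{4}$$

### A.2 Preliminary lemmas

Let $\xi$ collect all the variables $U_t$ and $N_t/\sigma$. Call a sequence *regular* if it equals $M\xi$ for a deterministic operator $M$ of norm at most $C$ on square-summable sequences. The sequences $U,N,Y$ are regular. For a fixed $\theta\in\Theta_c$, so is $\hat N(\theta)$, and so are $w$ and $\bar Y$ conditionally on the signs.

**Lemma 1.** *Let $X,X'$ be regular, and let $\mathcal I\subseteq[-2n,2n]$ be an interval.*

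*(a) $\sup_\omega|\sum_{t\in\mathcal I}X_te^{\iota\omega t}|\lesssim|\mathcal I|^{1/2}$. The same bound holds for the norm of any Toeplitz or Hankel matrix generated by $X\mathbf 1_{\mathcal I}$.*

*(b) If $\mathcal I\subseteq[-n,n]$ and $1\le h\le\min(|\mathcal I|,n)$, the matrix $\Gamma=[\sum_{t\in\mathcal I}X_{t-j}X'_{t-l}]_{0\le j,l\le h}$ satisfies $\|\Gamma-\mathbb E\Gamma\|\lesssim\sqrt{h|\mathcal I|}$.*

*Proof.* For (a), apply the sub-Gaussian tail bound on a grid of frequencies. The norm of a Toeplitz or Hankel matrix is at most the supremum of its symbol.

For (b) we reduce to a symbol, as in [20]. Replace the data matrix $[X_{t-j}\mathbf 1_{t\in\mathcal I}]_{t,j}$ by $[X_{t-j}\mathbf 1_{t-j\in\mathcal I}]_{t,j}$, and do the same for $X'$. The difference consists of two Toeplitz blocks generated by stretches of length $h$. By (a), $\Gamma$ changes by $\lesssim\sqrt{h|\mathcal I|}$. So does its expectation, since the second moments are polynomially bounded.

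The new matrix is Toeplitz, with symbol $\sum X_tX'_ue^{\iota\omega(t-u)}$, summed over $t,u\in\mathcal I$ with $|t-u|\le h$. This is a quadratic form in $\xi$ of Frobenius norm at most $C\sqrt{h|\mathcal I|}$. Apply (B1) on a grid. ∎

Let $\bar R=\mathbb E\varphi_t\varphi_t^{\mathrm T}$, and write $A_*,B_*$ for the true polynomials. Since

$$\eta^{\mathrm T}\bar R\eta=\sigma^2\|F/A_*\|_2^2+\|FB_*/A_*+G\|_2^2,$$

we have $cI\preceq\bar R\preceq CI$. Lemma 1 now gives

$$\max_{t\le n}\|\varphi_t\|\lesssim\sqrt k,\qquad \|\Phi^{\mathrm T}\Phi-n\bar R\|+\|\Phi^{\mathrm T}N\|\lesssim\sqrt{nk},\qquad \|\hat\theta_n-\theta^*\|\lesssim\sqrt{k/n},\tag{5}$$

where the maximum is over $1\le t\le n$. In particular, $\mathrm{RSS}_0\ge cn$ w.o.p. Since $n\|S_0(\theta)\|^2=\|\Phi(\theta-\hat\theta_n)\|^2$, also

$$n\rho^2\lesssim k+n\|S_0(\theta)\|^2.\tag{6}$$

By symmetry of the noise, $(\bar\Phi(\theta^*),\alpha N)$ has the same law as $(\Phi,N)$ and satisfies the same bounds. Using (3), first with $\theta'=\theta^*$ and then in general, we see that w.o.p. $\bar\Phi$ and $w$ are bounded and Lipschitz on $\Theta_c$, with constants $n^C$.

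The next lemma says that random signs spread the spectrum of every vector in an ellipsoid. For $x\in\mathbb R^n$ and $0<\ell\le1$, define the norm

$$\|x\|_{(\ell)}=\sup\Big\{\Big(\int\psi|\hat x|^2\Big)^{1/2}:\ 0\le\psi\le1,\ \int\psi\le\ell\Big\}\le\|x\|.$$

**Lemma 2.** *Let $V$ be a deterministic matrix with $n$ rows, each of norm at most $\beta$. For every $\epsilon>0$, w.o.p.,*

$$\sup_{\|u\|\le1}\|\alpha\,(Vu)\|_{(\ell)}\le C_\epsilon\|V\|\sqrt{\ell\log(e/\ell)}+n^\epsilon\beta .$$

*The probability bound is uniform in $V$ and $\ell$.*

*Proof.* Fix $x$. Hoeffding's inequality gives $\mathbb P\{|\widehat{\alpha x}(\omega)|^2>v\|x\|^2\}\le4e^{-v/4}$. For any $b\ge0$,

$$\|\alpha x\|_{(\ell)}^2\le b\ell+\int\big(|\widehat{\alpha x}|^2-b\big)_+ .$$

Taking $b=4\|x\|^2\log(1/\ell)$ yields $\mathbb E\|\alpha x\|_{(\ell)}\le C\|x\|\sqrt{\ell\log(e/\ell)}$. Moreover, $\|\alpha x\|_{(\ell)}$ is convex and $\max_t|x_t|$-Lipschitz in $\alpha$.

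By (B3), the ellipsoid $\{Vu:\|u\|\le1\}$ contains a $\beta n^{-j\epsilon/2}$-net, in the maximum norm, of log-cardinality at most $Cn^{j\epsilon}\log n$. For $j=0$ take $\{0\}$. Approximate a point $x$ of the ellipsoid by $x^{(j)}$ in the $j$th net. The link $x^{(j)}-x^{(j-1)}$ has Euclidean norm at most $2\|V\|$ and maximum norm at most $2\beta n^{-(j-1)\epsilon/2}$. By (B2) and a union bound, w.o.p. all links with $j\le\lceil1/\epsilon\rceil$ satisfy

$$\|\alpha(x^{(j)}-x^{(j-1)})\|_{(\ell)}\le C\|V\|\sqrt{\ell\log(e/\ell)}+C\beta n^{\epsilon/2}\sqrt{\log n}.$$

The final remainder has Euclidean norm at most $\beta$. Summing proves the claim. ∎

Condition on the data, and apply Lemma 2 to $V=\Phi$ for all dyadic $\ell\ge1/(n+1)$. The choice $\psi=|J|^2/\|J\|_\infty^2$ gives, for all $\theta$ and all polynomials $J$ of degree at most $n$,

$$\|J\hat\Delta\|_2\lesssim\rho\big(\sqrt n\,\|J\|_2+\sqrt k\,\|J\|_\infty\big).\tag{7}$$

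The last term is large when $J$ is sharply peaked. The following deterministic lemma flattens a peak at a controlled cost.

**Lemma 3.** *Let $F\ne0$ be a real polynomial of degree at most $k$, and let $1\le s\le k$ be an integer. There is a real polynomial $L\ne0$ of degree at most $2k$ such that $J=LF$ satisfies*

$$\|J\|_\infty\ge e^{-3s}\|L\|_\infty\|F\|_\infty,\qquad \|J\|_\infty^2\le160\,\frac ks\,\|J\|_2^2 .$$

*Proof.* Put $\nu=\lceil k/s\rceil$. Consider the $s$-dimensional space of real polynomials $L(z)=g(z^\nu)$ with $\deg g<s$. Their degrees are at most $2k$.

Every such $L$ satisfies the first inequality, by an argument of the type used in [12]. Remove the zeros of $F$ and $g$ at the origin, and reflect their other zeros in the open unit disc to the outside. With the appropriate scaling, this leaves their moduli on the circle unchanged. Both are now constant multiples of products of factors $1-\lambda z$ with $|\lambda|\le1$.

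Let $r=e^{-1/\nu}$, and choose $|z_0|=1$ with $|F(z_0)|=\|F\|_\infty$. Since $|1-rv|\ge r|1-v|$ for $|v|\le1$,

$$|F(rz_0)|\ge r^k\|F\|_\infty\ge e^{-s}\|F\|_\infty .$$

Since $|(rz_0)^\nu|=e^{-1}$,

$$|g((rz_0)^\nu)|\ge\Big(\frac{1-e^{-1}}2\Big)^s\|g\|_\infty\ge e^{-2s}\|L\|_\infty .$$

The maximum principle gives the first inequality.

For the second, impose $|\operatorname{Re}J|\le1$ and $|\operatorname{Im}J|\le1$ at the $20k$th roots of unity. This defines a bounded polytope in our space. At a vertex, at least $s$ constraints are active, so the discrete Parseval identity gives $\|J\|_2^2\ge s/(20k)$. Bernstein's inequality gives $\|J\|_\infty\le\sqrt2+(3\pi/20)\|J\|_\infty$, and hence $\|J\|_\infty^2\le8$. ∎

**Lemma 4.** *For every $\epsilon>0$, w.o.p., for all $\theta\in\Theta_c$,*

$$\bar\Phi^{\mathrm T}\bar\Phi\succeq\exp\{-n^\epsilon(1+k^2\rho^2/n)\}\,I .$$

*Proof.* Let $\mathcal I=(n/2,n]$. We first show that w.o.p., for all $\theta\in\Theta_c$ and all real polynomials $J,H$ of degree at most $4k$,

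$$\|Jw+HU\|_{\mathcal I}\ge c\sqrt n\,(\|J\|_2+\|H\|_2)-n^\epsilon\rho\big(\sqrt n\|J\|_2+\sqrt k\|J\|_\infty\big),\tag{8}$$

$$\|Jw+HU\|_{\mathcal I}\ge c\sqrt n\,\|J\|_2-n^\epsilon\sqrt k\,\|J\|_\infty.\tag{9}$$

Inequality (8) follows from (7) and from Lemma 1(b) applied to the independent white sequences $\alpha N$ and $U$.

For (9), fix $\theta$ and $J$ with $\|J\|_\infty=1$. Condition on the signs, the input and the noise up to time zero. On $\mathcal I$ we have $Jw=M(N_1,\dots,N_n)^{\mathrm T}+v$, where $v$ is fixed and $M$ consists of the rows in $\mathcal I$ of $T_J\operatorname{diag}(\alpha)T_{A/A_*}$. The singular values of $T_{A/A_*}$ lie in $[K^{-2},K^2]$, so

$$\|M\|\le K^2,\qquad \|M\|_{\rm F}\ge c\sqrt n\,\|J\|_2.\tag{10}$$

Let $\Pi$ project on the orthogonal complement of $v$ and the $4k+1$ delayed inputs. Then $\|\Pi M\|_{\rm F}\ge c\sqrt n\|J\|_2-C\sqrt k$. By (B1), except with probability $2e^{-u}$,

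$$\inf_H\|Jw+HU\|_{\mathcal I}\ge c\sqrt n\|J\|_2-C\sqrt k-C\sqrt u .$$

The left side is w.o.p. $n^C$-Lipschitz in $(\theta,J)$. A net of $\exp(Ck\log n)$ points, with $u$ a large multiple of $k\log n$, proves (9).

Now take $\eta$ as in (4). If $\deg L\le2k$, then $LA(F\bar Y+GU)=Jw+HU$ with $J=LF$ and $H=L(FB+GA)$. Since $\deg(LA)<n/2$,

$$\|Jw+HU\|_{\mathcal I}\le K\|L\|_\infty\|\bar\Phi\eta\|.\tag{11}$$

Suppose that $F\ne0$. Choose $L$ by Lemma 3 with $s=\lceil n^{8\epsilon}(1+k^2\rho^2/n)\rceil$, which is at most $k$ if $\epsilon$ is small. Then

$$\rho\sqrt k\,\|J\|_\infty\le Cn^{-4\epsilon}\sqrt n\,\|J\|_2 .$$

Use (8) if $\rho\le n^{-2\epsilon}$, and (9) otherwise. In both cases,

$$\|Jw+HU\|_{\mathcal I}\ge c\sqrt n\,\|J\|_2\ge\|J\|_\infty\ge e^{-3s}\|L\|_\infty\|F\|_\infty .$$

By (11), $\|F\|_2\le Ke^{3s}\|\bar\Phi\eta\|$, which also holds if $F=0$. Finally,

$$c\sqrt n\,\|G\|_2\le\|GU\|_{[1,n]}\le\|\bar\Phi\eta\|+n^C\|F\|_2 .$$

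Thus $\|\eta\|\le n^Ce^{3s}\|\bar\Phi\eta\|$. As $\epsilon$ was arbitrarily small, the lemma follows. ∎

**Lemma 5.** *Let $Z_s(\theta)=\|(\bar\Phi^{\mathrm T}\bar\Phi+e^{-s}I)^{-1/2}\bar\Phi^{\mathrm T}w\|$. Then $Z_s(\theta)^2\lesssim k(1+s)$ for all $\theta\in\Theta_c$ and $s\in\{0,\dots,n\}$.*

*Proof.* Apply (B1) to $\hat N(\theta)$ restricted to a set of $k$ times. Take a union bound over the at most $n^k$ such sets and over an $n^{-C}$-net of $\Theta_c$. It follows that w.o.p., for all $\theta$, the $k$ largest entries of $\hat N(\theta)$ in absolute value have sum of squares at most $Ck\log n$. Hence

$$\hat N(\theta)=r'+r'',\qquad \max_t|r'_t|\le C\sqrt{\log n},\qquad \|r''\|^2\le Ck\log n,$$

and this splitting does not depend on the signs.

The matrix applied to $w$ in $Z_s$ is a contraction, so $\alpha r''$ contributes at most $\|r''\|$. Conditionally on the data, $\bar\varphi_t(\theta)$ depends only on the signs before time $t$. We may therefore apply (B4) to $\alpha r'$. When $\|\bar\Phi\|\le n^C$, the logarithmic determinant there is at most $Ck(s+\log n)$. For each fixed $\theta$, outside a further event of probability $e^{-u}$,

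$$Z_s(\theta)^2\le C\log n\,\big(k(s+\log n)+u\big).$$

The function $Z_s^2$ is w.o.p. $n^Ce^{2s}$-Lipschitz on $\Theta_c$. A net of $\exp\{Ck(s+\log n)\}$ points therefore suffices. Take $u$ a large multiple of $k(s+\log n)$, and sum the probabilities over the net and over $s$. ∎

### A.3 Proof of Theorem 1

We first localise the region. We then evaluate the perturbed sums at $\theta^*$, and show that they are nearly constant on the localised set.

**Step 1: localisation.** If $\bar\Phi^{\mathrm T}\bar\Phi\succeq e^{-s}I$, then $n\|S_i\|^2\le2Z_s^2$. Lemmas 4 and 5 therefore give

$$n\|S_i(\theta)\|^2\lesssim k+k^3\rho^2/n,\qquad\theta\in\Theta_c .$$

If $\theta\in\widehat\Theta_n$, then $\|S_0(\theta)\|\le\|S_i(\theta)\|$ for some $i\ge1$. By (6), $n\rho^2\lesssim k+n^{3\gamma-2}\,n\rho^2$. Since $\gamma<2/3$, the last term can be absorbed, and

$$\rho\lesssim\sqrt{k/n}.\tag{12}$$

The same bound holds on $\widetilde\Theta_n(1)$, by (6). From now on, $\theta$ ranges over the union of these two sets. All our bounds are uniform in $\theta$, so it does not matter that this union is random.

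Use (8) and (11) with $L=1$. Here $\|F\|_\infty\le\sqrt k\|F\|_2$, and (12) gives $\rho(\sqrt n+k)\le n^{1/2-c}$. Thus

$$\|\bar\Phi\eta\|\ge c\sqrt n\,(\|F\|_2+\|FB+GA\|_2)\ge c\sqrt n\,\|\eta\|.\tag{13}$$

**Step 2: the value at $\theta^*$.** Write $\bar\Phi_*=\bar\Phi(\theta^*)$ and $w_*=\alpha N$. Define

$$v_t=(n\bar R)^{-1/2}\bar\varphi_t(\theta^*),\qquad W_t=\sum_{u=1}^t\alpha_uN_uv_u,\qquad \eta_*=(n\bar R)^{-1}\bar\Phi_*^{\mathrm T}w_* .$$

Then

$$\|W_n\|^2=\sigma^2\sum_t\|v_t\|^2+\sum_t\|v_t\|^2(N_t^2-\sigma^2)+2\sum_t\alpha_tN_tv_t^{\mathrm T}W_{t-1}.$$

By (5), the first term is $\sigma^2d(1+O(n^{-c}))$ w.o.p. The second is a martingale whose increments have $r$th moment norm at most $C_rk/n$. By (B6), it is $\lesssim k/\sqrt n$ in absolute value.

For the third, (B5) gives $\|W_t-W_u\|^2\lesssim(t-u)k/n$. Divide time into blocks of length $k$, and let $t_0$ be the time preceding the block of $t$. By Lemma 1(a), the sum of $v_tv_t^{\mathrm T}$ over a block has norm $\lesssim k/n$. Therefore

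$$\sum_t(v_t^{\mathrm T}W_{t-1})^2\le2\sum_t(v_t^{\mathrm T}W_{t_0})^2+2\sum_t\|v_t\|^2\|W_{t-1}-W_{t_0}\|^2\lesssim k+k^3/n .$$

By (B5), the third term is $\lesssim\sqrt k+k\sqrt{k/n}$ in absolute value. Using (5) once more, w.o.p.,

$$\|\bar\Phi_*\eta_*\|^2=(1+O(n^{-c}))\|W_n\|^2=\sigma^2d\,(1+O(n^{-c})).\tag{14}$$

Let $F_*,G_*$ be the polynomials of $\eta_*$. Their values at a given frequency are sums $\sum_t\alpha_tE_t$ with predictable $E_t$ and $\sum_t|E_t|^2\lesssim k/n$. By (B5) on a grid,

$$\|F_*\|_\infty+\|G_*\|_\infty\lesssim\sqrt{k/n}.\tag{15}$$

The vector $\bar\Phi_*\eta_*$ is obtained by filtering the stretches $[1-k,n]$ of $\bar Y(\theta^*)$ and $U$, and restricting the result to $[1,n]$. Lemma 1(a) and (15) therefore give

$$\big\|\widehat{\bar\Phi_*\eta_*}\big\|_\infty\lesssim\sqrt k.\tag{16}$$

**Step 3: uniformity.** Put $\zeta=\bar Y(\theta)-\bar Y(\theta^*)$ and $D=\bar\Phi-\bar\Phi_*$, so that $D\eta=F\zeta$. By (3),

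$$A\zeta_t=\chi_t^{\mathrm T}\tilde\theta,\qquad \chi_t=\alpha_t\varphi_t-\bar\varphi_t(\theta^*).$$

Both $\zeta_t$ and $\chi_t$ vanish for $t\le0$. Hence $\|\zeta\|_{[1,n]}\le C\sqrt n\rho$, and for every $x\in\mathbb R^n$,

$$\|D^{\mathrm T}x\|\le C\sqrt n\,\rho\sup_{\|F\|_2=1}\|F\hat x\|_2.\tag{17}$$

Let $\Pi$ project on the range of $\bar\Phi$. Then $\sqrt n\|S_i(\theta)\|=\|\Pi w\|$, and

$$\Pi w-\bar\Phi_*\eta_*=(I-\Pi)D\eta_*+\Pi(w-\bar\Phi_*\eta_*).$$

The first term has norm $\lesssim\sqrt k\rho$, by (15). By (13), the norm of the second is at most $Cn^{-1/2}$ times the norm of

$$\bar\Phi^{\mathrm T}(w-\bar\Phi_*\eta_*)=(n\bar R-\bar\Phi_*^{\mathrm T}\bar\Phi_*)\eta_*+\bar\Phi_*^{\mathrm T}\Delta+D^{\mathrm T}\Delta-D^{\mathrm T}\bar\Phi_*\eta_*+D^{\mathrm T}w_* .$$

We bound these five terms in turn.

1. The first has norm $\lesssim k$, by (5) and (15).
2. The second is $\big(\sum_t\alpha_t\bar\varphi_t(\theta^*)\varphi_t^{\mathrm T}\big)\tilde\theta$. Its norm is $\lesssim\sqrt{nk}\,\rho$, by (5) and (B5).
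3. The third has norm $\lesssim\sqrt n\,\rho^2(\sqrt n+k)$, by (17) and (7).
4. The fourth has norm $\lesssim\sqrt{nk}\,\rho$, by (17) and (16).
5. For the fifth, let $\|F\|_2=1$ and write $F/A=\sum_{j\ge1}f_jz^j$, so that $\sum_j f_j^2\le K^2$. Bernstein's inequality shows that $|A|\ge1/(2K)$ on $|z|\le1+c/k$. Cauchy's formula then gives $|f_j|\le Ce^{-cj/k}$. The terms with $j>h=\lceil k\log^2n\rceil$ thus contribute less than any power of $n$ to $\langle F\zeta,w_*\rangle$. The remaining part is
$$\tilde\theta^{\mathrm T}\Big(\sum_t\alpha_tN_t\,[\chi_{t-1},\dots,\chi_{t-h}]\Big)[f_1,\dots,f_h]^{\mathrm T}.$$
The matrices $[\chi_{t-1},\dots,\chi_{t-h}]$ are predictable, and they have norm $\lesssim\sqrt k$ by Lemma 1(a). By (B5), $\|D^{\mathrm T}w_*\|\lesssim\sqrt{nk}\,\rho$.

Combining these bounds with (12),

$$\Big|\sqrt n\|S_i(\theta)\|-\|\bar\Phi_*\eta_*\|\Big|\lesssim\sqrt k\,\Big(\sqrt{k/n}+\sqrt{k^3/n^2}\Big).$$

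By (14), $n\|S_i(\theta)\|^2=\sigma^2d(1+O(n^{-c}))$ for every $i\ge1$, uniformly on $\widehat\Theta_n\cup\widetilde\Theta_n(1)$. Comparing this with $n\|S_0(\theta)\|^2$, and decreasing $c$, proves the first two inclusions.

Finally, $(n\bar R)^{-1/2}\Phi^{\mathrm T}N$ has the law of $W_n$. Hence (5) and (14) give $\|\hat\theta_n-\theta^*\|\le C\sqrt{d/n}$ w.o.p., which proves the third inclusion. ∎

### A.4 Proof of Theorem 2

We construct a predictor whose errors are negligible on every sequence orthogonal to a certain small subspace. A separation argument then shows that all the regenerated records can be made to satisfy the required orthogonality conditions together.

In this proof $A,B$ are the polynomials of $\theta_n^\circ$. Set

$$k'=\lfloor n^{-\kappa}k\rfloor,\qquad \ell=n^{-4\kappa}k/n,\qquad \tau^2=2\cos^{k'}(\ell/2).$$

Since $k'\ell^2\ge n^\kappa/2$, we have $\tau\le2\exp(-cn^\kappa)$.

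**Step 1: the predictor.** Let $\mathsf T_{k'}$ be the Chebyshev polynomial of the first kind of degree $k'$, and define

$$Q(z)=\tau^2z^{k'/2}\,\mathsf T_{k'}\Big(\frac{z^{1/2}+z^{-1/2}}{2\cos(\ell/2)}\Big).$$

By the parity and leading coefficient of $\mathsf T_{k'}$, this is a real polynomial of degree $k'$ with $Q(0)=1$. It satisfies $|Q(e^{\iota\omega})|\le\tau^2$ for $\ell\le|\omega|\le\pi$.

Let $\mathcal Q$ map a sequence $v$ on $[1-k',n]$ to $Qv$ on $[1,n]$. Let $\mathcal P$ be spanned by the right singular vectors of $\mathcal Q$ whose singular values exceed $\tau$, and let $P$ be the orthogonal projector on $\mathcal P$. Then

$$Pv=0\quad\Longrightarrow\quad\|\mathcal Qv\|\le\tau\|v\|.\tag{18}$$

Every $y\in\mathcal P$ equals $\mathcal Q^{\mathrm T}u$ for some $u$ with $\|u\|\le\|y\|/\tau$, and then $|\hat y|=|Q||\hat u|$. The part of $\hat y$ outside $[-\ell,\ell]$ thus has $L^2$ norm at most $\tau\|y\|$. By the Cauchy–Schwarz inequality,

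$$\max_t|y_t|\le\|\hat y\|_1\le\big(\sqrt{\ell/\pi}+\tau\big)\|y\|\le\sqrt\ell\,\|y\|.\tag{19}$$

It follows that $P_{tt}\le\ell$ for all $t$, and that $\dim\mathcal P\le2n\ell$.

**Step 2: reduction to a dual inequality.** Let $\delta$ be a real polynomial of degree at most $k$ without constant term. Replacing $B$ by $B+\delta$ adds $T_A^{-1}[(1-\alpha_i)(\delta U)]$ to the $i$th regenerated output on $[1,n]$. It leaves that output unchanged for $t\le0$. Call the resulting sequence $\bar Y_i^\delta$.

We seek $\delta$, together with real polynomials $H_i$ of degree at most $\lfloor k/2\rfloor$ without constant term, such that

$$\|\delta\|_\infty\le n^{-\kappa},\qquad\|H_i\|_2\le1,\qquad P(\bar Y_i^\delta-H_iU)=0\quad(1\le i<m).\tag{20}$$

This suffices to prove the first assertion. Indeed, $(Q,QH_i)$ is an ARX model of orders at most $k$, and its prediction errors on the $i$th regenerated record are $\mathcal Q(\bar Y_i^\delta-H_iU)$. By (18), w.o.p.,

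$$\mathrm{RSS}_i\le\tau^2n^C<cn\le\mathrm{RSS}_0\qquad(1\le i<m).$$

By (2), the candidate $(A,B+\delta)$ has rank one.

For $y=(y_1,\dots,y_{m-1})\in\mathcal P^{m-1}$, let $y^+$ and $y^-$ be its restrictions to $t\ge1$ and $t\le0$. Define

$$\tilde y_i=(T_A^{-1})^{\mathrm T}y_i^+,\qquad x=\sum_i(1-\alpha_i)\tilde y_i,\qquad \Omega(x)=\sup_{\|\delta\|_\infty\le1}\sum_{t=1}^nx_t\,(\delta U)_t .$$

Let $\mathcal U=[U_{t-j}]$, with $1-k'\le t\le n$ and $1\le j\le\lfloor k/2\rfloor$. Under the norm constraints in (20), the vectors $\big(P(\bar Y_i^\delta-H_iU)\big)_i$ form a compact convex set. By separation, this set contains zero if

$$\sum_i\langle y_i,\bar Y_i^0\rangle\le n^{-\kappa}\,\Omega(x)+\sum_i\|\mathcal U^{\mathrm T}y_i\|\qquad\text{for all }y\in\mathcal P^{m-1}.\tag{21}$$

By homogeneity, we may normalise $y$ so that

$$\|y^+\|^2+\frac{k'}n\|y\|^2=1.\tag{22}$$

**Step 3: the left side of (21).** Given the signs, $\bar Y_i^0$ is regular. The vector $y_i^+$ lies in a deterministic space of dimension at most $2n\ell$. The columns of $P$ with $t\le0$ have total squared norm at most $k'\ell$. Two applications of (B1) give

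$$\sum_i|\langle y_i,\bar Y_i^0\rangle|\lesssim\sqrt{n\ell}\,\|y^+\|+\sqrt{k'\ell}\,\|y\|\le2n^{-2\kappa}\sqrt k .$$

It remains to show that w.o.p. the right side of (21) is at least $cn^{-\kappa}\sqrt k$ for all $y$ satisfying (22).

**Step 4: the case $\|y^+\|^2<1/2$.** Here (22) gives $\sqrt n\|y^+\|\le\sqrt{k'}\|y\|$. It also gives $\|y\|\ge1$ and $\|y^-\|\ge\|y\|/2$.

Split $\mathcal U$ into its rows $\mathcal U_-$ with $t\le0$ and $\mathcal U_+$ with $t\ge1$. By Lemma 1(b), $\|\mathcal U_+\|\le C\sqrt n$ w.o.p., and

$$\big\|\mathcal U_-\mathcal U_-^{\mathrm T}-\lfloor k/2\rfloor I\big\|\lesssim\sqrt{kk'} .$$

Consequently, w.o.p.,

$$\sum_i\|\mathcal U^{\mathrm T}y_i\|\ge\big(c\sqrt k-C\sqrt{k'}\big)\|y\|\ge c\sqrt k .$$

**Step 5: if $\|y^+\|^2\ge1/2$, then $\|\hat x\|_1\ge c$.** Choose orthonormal coordinates $u$ for the quadratic form (22), and write $\tilde y_i=V_iu$. The matrices $V_i$ are deterministic, and $\|V_i\|\le K$.

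The sequence $\tilde y_i$ is the restriction to $[1,n]$ of the sequence with transform $\hat y_i/\overline A$. Put $\beta=K\sqrt{n\ell/k'}\le Cn^{-3\kappa/2}$. By (19), for $\|u\|\le1$,

$$\max_t|\tilde y_{i,t}|\le\beta,\qquad\|\widehat{\tilde y_i}\|_1\le C\beta\log n.\tag{23}$$

In particular, the rows of $V_i$ have norm at most $\beta$.

Let $x'=\sum_i\alpha_i\tilde y_i$. For $i\ne j$, (B5) gives $\|V_i^{\mathrm T}\operatorname{diag}(\alpha_i\alpha_j)V_j\|\lesssim\beta$. Hence w.o.p., uniformly in $y$,

$$\|x'\|^2\ge K^{-2}\|y^+\|^2-o(1)\ge(2K)^{-2}.$$

Apply Lemma 2 with $\epsilon=\kappa$ to each $V_i$. For a sufficiently small constant $\ell_0$, it gives $\|x'\|_{(\ell_0)}\le(4K)^{-1}\le\|x'\|/2$.

The set where $|\widehat{x'}|>\|x'\|/\sqrt{\ell_0}$ has measure at most $\ell_0$. It therefore carries at most a quarter of the energy of $x'$. Integrating over its complement yields

$$\|\widehat{x'}\|_1\ge\tfrac34\sqrt{\ell_0}\,\|x'\|\ge c .$$

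Since $x=\sum_i\tilde y_i-x'$, the claim follows from (23). This step has used only the randomness of the signs.

**Step 6: if $\|y^+\|^2\ge1/2$, then $\Omega(x)\ge c\sqrt k$.** Condition on signs for which Step 5 holds, and first fix $y$. Put $j_0=\lfloor k/2\rfloor$ and $\psi_j=(1-|j-j_0|/j_0)_+$. This window is supported in $[1,k]$, and $\|\psi\|^2\ge ck$. Its transform is a modulated Fejér kernel, so $\|\hat\psi\|_1=1$. Define

$$\Gamma(\omega)=\sum_j\psi_je^{\iota j\omega}\sum_{t=1}^nx_tU_{t-j}.$$

Let $g_j$ be the Fourier coefficients of $\Gamma/|\Gamma|$, with $0/0=0$. They are real. The polynomial with coefficients $\delta_j=\psi_jg_j$ has $\|\delta\|_\infty\le1$. Substituting it in the definition of $\Omega$ gives $\Omega(x)\ge\|\Gamma\|_1$.

The real and imaginary parts of $\Gamma(\omega)$ are centred Gaussian variables. Thus Parseval's identity and the Cauchy–Schwarz inequality give, with normalised measure,

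$$\mathbb E|\Gamma(\omega)|\ge c\Big(\int|\hat\psi(\omega-\omega')|^2|\hat x(\omega')|^2\,d\omega'\Big)^{1/2}\ge\frac c{\|\psi\|}\int|\hat\psi(\omega-\omega')|^2|\hat x(\omega')|\,d\omega' .$$

Integrating over $\omega$ yields $\mathbb E\,\Omega(x)\ge c\|\psi\|\,\|\hat x\|_1\ge c\sqrt k$.

As a function of the input, $\Omega(x)$ is Lipschitz with constant $\|x\|\le C$. By (B2), it is at least half its mean, except with probability $2e^{-ck}$.

The vectors $x$ under consideration form a bounded subset of a space of dimension at most $2mn\ell$, and $\Omega$ is w.o.p. $C\sqrt n$-Lipschitz in $x$. An $n^{-1}$-net of that subset has log-cardinality $O(n\ell\log n)=o(k)$. A union bound proves the claim for all these $y$ together.

Steps 3, 4 and 6 establish (21), and hence the first assertion of the theorem. For the second, apply the first to the countably many finite-order models with rational coefficients that satisfy the prior constraints strictly. The resulting candidates belong to $\Theta_c$, and hence to $\widehat\Theta_n$, for large $n$. Every model in the statement is a uniform limit of such rational models. ∎

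### A.5 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Fix $\theta=\theta_n^\circ$ and condition on the signs. Inequalities (10) and (11), with $L=1$, give $\mathbb E\|\bar\Phi\eta\|^2\ge cn\|F\|_2^2$. Regularity of $\bar Y$ gives

$$\sqrt n\,\|G\|_2\le\big(\mathbb E\|\bar\Phi\eta\|^2\big)^{1/2}+C\sqrt n\,\|F\|_2 .$$

Thus $\mathbb E\,\bar\Phi^{\mathrm T}\bar\Phi\succeq cnI$, and Lemma 1(b) yields $\bar\Phi^{\mathrm T}\bar\Phi\succeq I$ w.o.p. By Lemma 5, $n\|S_i(\theta)\|^2\le2Z_0(\theta)^2\lesssim k$ for every $i\ge1$. By (6) and the hypothesis on $\rho$, the reference sum has the largest norm w.o.p. ∎

*Proof of Theorem 3.* The coverage argument is that of [4]. Condition on the input, the noise up to time zero, and $|N_1|,\dots,|N_n|$. With $\alpha_{0,t}=1$, the $m$ sequences $\{\alpha_{i,t}N_t\}_{t=1}^n$ are then independent and identically distributed. At $\theta^*$, each regularised statistic is the same function of its own sequence. With random tie-breaking, the rank of the reference statistic is therefore uniform.

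For the regularised perturbed sums, $n\|S_i(\theta)\|^2=Z_0(\theta)^2\lesssim k$ uniformly on $\Theta_c$, by Lemma 5. Since $\Phi^{\mathrm T}\Phi\succeq I$ w.o.p., regularisation reduces the squared norm of the reference sum by at most a factor of two. By (6), every accepted candidate satisfies $n\rho^2\lesssim k$. ∎

## B Main Theoretical Tools for the Proofs

Throughout this appendix, $u\ge1$.

**(B1) Hanson–Wright inequality [14].** Let $\xi$ have independent, centred, unit-variance, uniformly sub-Gaussian coordinates, and let $M$ be a deterministic matrix. Each of the following holds with probability at least $1-2e^{-u}$:

$$|\xi^{\mathrm T}M\xi-\operatorname{tr}M|\le C\big(\sqrt u\,\|M\|_{\rm F}+u\|M\|\big),\qquad \big|\|M\xi\|-\|M\|_{\rm F}\big|\le C\sqrt u\,\|M\|.$$

Finite-rank operators on infinite sequences are covered by truncation.

**(B2) Lipschitz concentration [3].** Let $f$ be $\Lambda$-Lipschitz. Suppose that $X$ is standard Gaussian, or that $X$ consists of independent random signs and $f$ is convex. Then $|f(X)-\mathbb Ef(X)|\le C\Lambda\sqrt u$ with probability at least $1-2e^{-u}$.

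**(B3) Dual Sudakov inequality [10].** For a seminorm $p$ on a Euclidean space, the Euclidean unit ball contains a $b$-net for $p$ of log-cardinality at most $C(\mathbb E\,p(g)/b)^2$, where $g$ is standard Gaussian.

**(B4) Self-normalised inequality [1, Theorem 1].** Let the rows of $X$ be predictable, and let the entries of $e$ be martingale differences bounded by $\Lambda$. For $\lambda>0$, with probability at least $1-e^{-u}$,

$$\|(X^{\mathrm T}X+\lambda I)^{-1/2}X^{\mathrm T}e\|^2\le\Lambda^2\big(\log\det(I+X^{\mathrm T}X/\lambda)+2u\big).$$

**(B5) Matrix Freedman inequality [17].** Let $E_t$ be predictable $d_1\times d_2$ matrices, and let each random sign $\alpha_t$ be independent of the past. For $v>0$,

$$\mathbb P\Big\{\Big\|\sum_t\alpha_tE_t\Big\|\ge uv,\ \ \Big\|\sum_tE_tE_t^{\mathrm T}\Big\|\le v^2,\ \ \Big\|\sum_tE_t^{\mathrm T}E_t\Big\|\le v^2\Big\}\le(d_1+d_2)e^{-cu}.$$

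This follows from the bounded-increment form on replacing $E_t$ by $E_t\mathbf 1\{\|E_t\|\le v\}$. We apply it conditionally on the input and noise.

**(B6) Burkholder's inequality [7].** For martingale differences $e_t$ and $r\ge2$,

$$\Big(\mathbb E\Big|\sum_te_t\Big|^r\Big)^{2/r}\le C_r\sum_t\big(\mathbb E|e_t|^r\big)^{2/r}.$$
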